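# A short proof for the test of residual correlation of any order in the autoregressive process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Proïa on testing for serial correlation of order $q$ in the residuals of an autoregression of order $p$. Under the null, one exact identity yields both the chi-square limit and the invertibility of the limiting covariance. No asymptotic expansion, rate of convergence or fourth moment is needed. Under the alternative, the almost sure divergence is false as originally stated. We give an explicit counterexample and prove the divergence under the missing condition. This condition can be dropped if the test rejects whenever the estimated covariance is not positive definite.

## 1. Introduction

The residuals of a fitted autoregression do not have the same asymptotic autocorrelations as the noise they estimate. This was worked out in 1970 by Durbin [8] and by Box and Pierce [3]. Breusch [4] and Godfrey [9] then obtained Lagrange multiplier tests of any order, and Cumby and Huizinga [6] treated general linear models. After studies of the first-order case in [1] and [15], Proïa [16] considered the model
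$$\mathcal A(L)Y_t=Z_t,\qquad \mathcal B(L)Z_t=V_t,$$
where $L$ is the lag operator and $\mathcal A,\mathcal B$ are causal polynomials with parameters $\theta\in\mathbb R^p$ and $\rho\in\mathbb R^q$. His main result [16, Theorem 5.1] concerns a quadratic form $\widehat T_n$ in the least squares estimator of $\rho$. Outside an exceptional set $\Omega^*$, it asserts that $\widehat T_n$ is asymptotically $\chi^2_q$ if $\rho=0$, and that $|\widehat T_n|\to\infty$ almost surely otherwise.

The proof of the first assertion in [16] passes through a generalized Sylvester equation, a law of the iterated logarithm and a four-term expansion. The shortest argument we know for a statistic of this form is the textbook one of Hayashi [10, Proposition 2.10], which applies the same correction matrix to the residual autocorrelations. It expands the residual autocovariances around those of the noise, discards remainders using the $\sqrt n$-consistency of the estimator of $\theta$, and computes the joint covariance of two scores. The invertibility of the resulting matrix is a separate question.

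We avoid these steps by never replacing the lagged residuals with the lagged noise. The lagged residuals are *exactly* a band matrix times the last $p+q$ observations. This matrix depends on the sample but not on the summation index, so it factors out of every sum, and only its convergence matters. The outcome is identity (4.1), whose triangular structure also settles invertibility.

The ingredients are classical. Partialling out the regressors is the Frisch–Waugh–Lovell device, standard for regression-based tests [7]. The link between $q$ lagged residuals and $q$ extra lags of the process underlies Newbold's equivalence of tests [13]; see also Nielsen [14]. Our simplification is to use both at finite $n$, with the estimated coefficients left in place.

Section 2 contains the only probabilistic lemma. Sections 3 and 4 recover Theorems 3.1, 4.1 and 4.2 of [16], on which the test rests. Section 5 gives the main theorem. It also shows that the divergence assertion, whose proof is left to the reader in [16], has to be corrected. All proofs are in the Appendix, and none relies on a result of [16].

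**Notations.** We write $M'$ for the transpose of $M$, $I_q$ for the identity matrix and $\|\cdot\|$ for the Euclidean norm. The adjugate $\operatorname{adj}(M)$ satisfies $M\operatorname{adj}(M)=\det(M)I_q$ and equals $1$ when $q=1$. Sums without limits run over $t=1,\dots,n$.

## 2. On the moments of the process

Let $p,q\ge1$. We assume throughout that $\theta_p\neq0$ and that
$$\mathcal A(z)=1-\theta_1z-\dots-\theta_pz^p\qquad\text{and}\qquad \mathcal B(z)=1-\rho_1z-\dots-\rho_qz^q$$
have no zero in the closed unit disc. The noise $(V_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic, with
$$\mathbb E[V_t\mid V_s,\ s<t]=0,\qquad \mathbb E[V_t^2\mid V_s,\ s<t]=\sigma^2\in(0,\infty).$$
The proofs of [16] use these properties of the white noise, together with a fourth moment. They hold for any centered i.i.d. sequence of variance $\sigma^2$.

Write $1/(\mathcal A(z)\mathcal B(z))=\sum_{k\ge0}\psi_kz^k$, so that $\psi_0=1$ and $\psi_k$ decays geometrically. As in [16], the observed process starts from $Y_t=0$ for $t\le0$. This process and its stationary version are
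$$Y_t=\sum_{k=0}^{t-1}\psi_kV_{t-k},\qquad \bar Y_t=\sum_{k=0}^{\infty}\psi_kV_{t-k}.$$
Let $\ell_h=\mathbb E[\bar Y_0\bar Y_h]$ and $\Delta_h=(\ell_{i-j})_{1\le i,j\le h}$. Set
$$\Phi_t=(Y_t,\dots,Y_{t-p+1})',\qquad X_t=(Y_t,\dots,Y_{t-p-q+1})',\qquad M_n=\sum X_{t-1}V_t,$$
and define $\bar\Phi_t,\bar X_t$ from $\bar Y$ in the same way. The following facts go back, in substance, to Mann and Wald [12].

**Lemma 2.1.** *Every $\Delta_h$ is positive definite. For all $i,j\ge0$,*
$$\frac1n\sum Y_{t-i}Y_{t-j}\longrightarrow\ell_{i-j}\quad\text{a.s.}\tag{2.1}$$
*Moreover,*
$$M_n/\sqrt n\ \xrightarrow{\ \mathcal D\ }\ \mathcal N(0,\sigma^2\Delta_{p+q}).\tag{2.2}$$

*Proof.* See Appendix. □

## 3. On the limits of the least squares estimators

We use the estimators of [16]. Fix symmetric positive definite matrices $S$ and $J$ of orders $p$ and $q$, and let
$$S_k=S+\sum_{t=0}^k\Phi_t\Phi_t',\qquad \widehat\theta_n=S_{n-1}^{-1}\sum\Phi_{t-1}Y_t.$$
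The residuals $\widehat Z_t=Y_t-\widehat\theta_n'\Phi_{t-1}$ vanish for $t\le0$. With $\widehat\Psi_t=(\widehat Z_t,\dots,\widehat Z_{t-q+1})'$, put
$$\widehat J_{n-1}=J+\sum\widehat\Psi_{t-1}\widehat\Psi_{t-1}',\qquad \widehat\rho_n=\widehat J_{n-1}^{-1}\sum\widehat\Psi_{t-1}\widehat Z_t,$$
$$\widehat\sigma_n^2=\frac1n\sum\widehat Z_t^2,\qquad \widehat P_n=\sum\widehat\Psi_t\Phi_t',\qquad \widehat\Sigma_n=I_q-\frac{\widehat P_nS_n^{-1}\widehat P_n'}{n\widehat\sigma_n^2}.$$
We also need the regression coefficient of the lagged residuals on the regressors,
$$G_n=\Big(\sum\widehat\Psi_{t-1}\Phi_{t-1}'\Big)S_{n-1}^{-1}.$$

The limits come from the same construction applied to the stationary process:
$$\theta^*=\Delta_p^{-1}\mathbb E[\bar\Phi_0\bar Y_1],\qquad W_t=\bar Y_t-\theta^{*\prime}\bar\Phi_{t-1},\qquad \bar\Psi_t=(W_t,\dots,W_{t-q+1})',$$
$$s^2=\mathbb E[W_0^2],\qquad \Xi=\mathbb E[\bar\Psi_0\bar\Psi_0'],\qquad \Upsilon=\mathbb E[\bar\Psi_0\bar\Phi_0'].$$
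For $a\in\mathbb R^p$, consider the $q\times(p+q)$ band matrix
$$R(a)=\begin{pmatrix}1&-a_1&\cdots&-a_p&&0\\ &\ddots&\ddots&&\ddots&\\ 0&&1&-a_1&\cdots&-a_p\end{pmatrix}.$$
By the definition of the residuals, for all $0\le t\le n$,
$$\widehat\Psi_t=R(\widehat\theta_n)X_t\qquad\text{and}\qquad\bar\Psi_t=R(\theta^*)\bar X_t.\tag{3.1}$$

**Theorem 3.1.** *The matrix $\Xi$ is positive definite and $s^2>0$. Almost surely,*
$$\widehat\theta_n\to\theta^*,\qquad \widehat J_{n-1}/n\to\Xi,\qquad G_n\to G:=\Upsilon\Delta_p^{-1},$$
$$\widehat\rho_n\to\rho^*:=\Xi^{-1}\mathbb E[\bar\Psi_0W_1],\qquad \widehat\Sigma_n\to\Sigma^*:=I_q-\Upsilon\Delta_p^{-1}\Upsilon'/s^2.$$

*Proof.* See Appendix. □

Expanding $W_t$ shows that $\Xi$ and $\rho^*$ are the $\Xi_q$ and $\rho^*$ of [16, (4.9)].

## 4. On the fluctuations of the estimator of $\rho$

Under $\mathcal H_0:\rho=0$, we have $\bar Y_t=\theta'\bar\Phi_{t-1}+V_t$ with $V_t$ orthogonal to the past. Hence
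$$\theta^*=\theta,\qquad W_t=V_t,\qquad s^2=\sigma^2,\qquad\Xi=\sigma^2I_q,\qquad\rho^*=0.$$
The entry $\Upsilon_{ij}$ equals $\sigma^2\psi_{i-j}$ for $i\ge j$ and $0$ otherwise, so $\Sigma^*$ is the matrix $\Sigma^0_\rho$ of [16, (4.15)].

**Theorem 4.1.** *Let $C_n=R(\widehat\theta_n)-(G_n\ \ 0)$, where the zero block is $q\times q$. Under $\mathcal H_0$, for every $n\ge1$,*
$$\widehat J_{n-1}\,\widehat\rho_n=C_nM_n+G_nS\theta.\tag{4.1}$$
*Furthermore, $\Sigma^*$ is positive definite and*
$$\sqrt n\,\widehat\rho_n\ \xrightarrow{\ \mathcal D\ }\ \mathcal N(0,\Sigma^*).$$

*Proof.* See Appendix. □

The last term of (4.1) converges, and is present only because of the regularizing matrix $S$.

## 5. The testing procedure

The statistic of [16] for testing $\mathcal H_0$ against $\mathcal H_1:\rho\ne0$ is
$$\widehat T_n=n\,\widehat\rho_n'\,\widehat\Sigma_n^{-1}\widehat\rho_n,$$
which we set to $+\infty$ if $\widehat\Sigma_n$ is singular. Let $\widehat T_n^+$ equal $\widehat T_n$ when $\widehat\Sigma_n$ is positive definite, and $+\infty$ otherwise.

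The set $\Omega^*$ excluded in [16] consists of the parameters for which $\Xi_q$ or $\Sigma_\rho^0$ is singular, or for which $\rho^*=0$ under $\mathcal H_1$. By Theorems 3.1 and 4.1, nothing needs to be excluded under the null. For the alternative, define
$$\kappa=\rho^{*\prime}\operatorname{adj}(\Sigma^*)\,\rho^*.$$

**Theorem 5.1.**

1. *Under $\mathcal H_0$, we have $\widehat T_n\xrightarrow{\ \mathcal D\ }\chi^2_q$, and almost surely $\widehat T_n^+=\widehat T_n$ for all large $n$.*
2. *Under $\mathcal H_1$, if $\rho^*\neq0$, then $\widehat T_n^+\to+\infty$ a.s.*
3. *Under $\mathcal H_1$, if $\kappa\neq0$, then $|\widehat T_n|\to+\infty$ a.s.*

*Proof.* See Appendix. □

If $q=1$, or if $\Sigma^*$ is positive definite, then $\kappa\ne0$ is the same as the condition $\rho^*\ne0$ of [16]. In general, however, $\Sigma^*$ can be indefinite under $\mathcal H_1$, and $\kappa$ can vanish while $\rho^*\ne0$. The next proposition is not used in the proof of the theorem. It shows that the condition in part 3 cannot be removed.

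**Proposition 5.1.**

1. *Suppose that $\Sigma^*$ is invertible, that $\kappa=0$, and that the noise is i.i.d. and bounded. Then $\mathbb P(|\widehat T_n|\to\infty)=0$.*
2. *Let $p=1$ and $q=2$. There are admissible parameters under $\mathcal H_1$ such that*
$$\mathcal A(z)\mathcal B(z)=1-\tfrac9{10}z+\tfrac3{10}z^2+\tfrac15z^3.\tag{5.1}$$
*They lie outside $\Omega^*$, and they satisfy $\det\Sigma^*\neq0$ and $\kappa=0$.*
3. *For all $p$ and $q$, the parameters with $\kappa=0$ form a Lebesgue null set.*

*Proof.* See Appendix. □

## 6. Concluding remarks

The null assertion of [16, Theorem 5.1] holds with a second moment only, and without invertibility assumptions. The divergence assertion holds on the whole range claimed in [16] if one rejects whenever $\widehat\Sigma_n$ is not positive definite. This convention does not change the asymptotic level.

Without the convention, the divergence assertion is false, for example for (5.1) with uniform noise. Among the parameters with $\Sigma^*$ invertible, it holds for all admissible noises exactly when $\kappa\ne0$. We make no claim on the unmodified statistic in the doubly degenerate case $\det\Sigma^*=\kappa=0$.

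The fluctuation results for $\widehat\theta_n$ in [16, Theorems 3.2 and 3.3] turn out to be unnecessary for the test, and we have not revisited them.

## Technical appendix

**Proof of Lemma 2.1.** Take a nontrivial finite linear combination of the $\bar Y_t$, and let $c\bar Y_k$ with $c\neq0$ be its most recent term. Its covariance with $V_k$ is $c\sigma^2\ne0$, so its variance is positive. Thus $\Delta_h$ is positive definite.

The variables $Y_t,\bar Y_t,V_t$ are bounded in $L^2$, and $Y_t-\bar Y_t$ tends to $0$ geometrically in $L^2$. By the Cauchy–Schwarz inequality,
$$\sum_{t\ge1}\mathbb E\Big[\,|Y_{t-i}Y_{t-j}-\bar Y_{t-i}\bar Y_{t-j}|+|(Y_{t-i}-\bar Y_{t-i})V_t|\,\Big]<\infty.$$
Replacing $Y$ by $\bar Y$ therefore changes the sums in (2.1) and (2.2) by almost surely bounded amounts. Now (2.1) is Birkhoff's ergodic theorem.

For (2.2) we use the theorem of Billingsley [2] and Ibragimov [11]: if $(\xi_t)$ is a stationary ergodic sequence of square-integrable martingale differences, then $n^{-1/2}\sum\xi_t$ converges in distribution to $\mathcal N(0,\mathbb E[\xi_1^2])$. For any $u\in\mathbb R^{p+q}$, it applies to $\xi_t=u'\bar X_{t-1}V_t$, whose variance is $\sigma^2u'\Delta_{p+q}u$. The Cramér–Wold device concludes. □

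**Proof of Theorem 3.1.** The first $q$ columns of $R(\theta^*)$ form a triangular matrix with unit diagonal. So $\Xi=R(\theta^*)\Delta_{p+q}R(\theta^*)'$ is positive definite, and its diagonal entry $s^2$ is positive.

If random coefficients satisfy $a_{n,i}\to a_i$ and $b_{n,i}\to b_i$ a.s., with constant limits, then (2.1) and bilinearity give
$$\frac1n\sum\Big(\sum_{i=0}^{p+q}a_{n,i}Y_{t-i}\Big)\Big(\sum_{j=0}^{p+q}b_{n,j}Y_{t-j}\Big)\longrightarrow\mathbb E\Big[\Big(\sum_{i=0}^{p+q}a_i\bar Y_{-i}\Big)\Big(\sum_{j=0}^{p+q}b_j\bar Y_{-j}\Big)\Big]\quad\text{a.s.}$$
With constant coefficients, this yields $S_n/n\to\Delta_p$ and $\widehat\theta_n\to\theta^*$. The residuals $\widehat Z_t,\dots,\widehat Z_{t-q}$ are then linear forms of the above type, with stationary counterparts $W_t,\dots,W_{t-q}$. Every average defining $\widehat J_{n-1}/n$, $G_n$, $\widehat\rho_n$ and $\widehat\Sigma_n$ thus converges to the corresponding expectation. □

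**Proof of Theorem 4.1.** Under $\mathcal H_0$ we have $Y_t=\theta'\Phi_{t-1}+V_t$ for $t\ge1$, so that
$$\widehat Z_t=V_t-\Phi_{t-1}'(\widehat\theta_n-\theta)\qquad\text{and}\qquad S_{n-1}(\widehat\theta_n-\theta)=\sum\Phi_{t-1}V_t-S\theta.$$
Multiply the first equality by $\widehat\Psi_{t-1}$, sum over $t$ and insert the second. This gives
$$\widehat J_{n-1}\widehat\rho_n=\sum(\widehat\Psi_{t-1}-G_n\Phi_{t-1})V_t+G_nS\theta.$$
By (3.1), the bracket equals $C_nX_{t-1}$, which proves (4.1).

By Theorem 3.1, almost surely $\widehat J_{n-1}/n\to\sigma^2I_q$, $G_n\to G$ and $C_n\to C=R(\theta)-(G\ \ 0)$. Hence (2.2), (4.1) and Slutsky's lemma give
$$\sqrt n\,\widehat\rho_n\ \xrightarrow{\ \mathcal D\ }\ \mathcal N\big(0,\sigma^{-2}C\Delta_{p+q}C'\big).$$
Since $C\bar X_0=\bar\Psi_0-G\bar\Phi_0$ and $G=\Upsilon\Delta_p^{-1}$,
$$C\Delta_{p+q}C'=\operatorname{Var}(\bar\Psi_0-G\bar\Phi_0)=\sigma^2I_q-\Upsilon\Delta_p^{-1}\Upsilon'=\sigma^2\Sigma^*.$$
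Finally, the last $q$ columns of $C$ are those of $R(\theta)$. They form a triangular matrix with diagonal entries $-\theta_p\ne0$. So $C$ has rank $q$, and $\Sigma^*$ is positive definite. □

**Proof of Theorem 5.1.** Under $\mathcal H_0$, the matrix $\widehat\Sigma_n$ converges a.s. to the positive definite matrix $\Sigma^*$. Part 1 follows from Theorem 4.1 and Slutsky's lemma.

By construction, $I_q-\widehat\Sigma_n$ is positive semidefinite. When $\widehat\Sigma_n$ is positive definite, its eigenvalues therefore lie in $(0,1]$. Thus $\widehat T_n^+\ge n\|\widehat\rho_n\|^2$ in all cases, and part 2 follows from $\widehat\rho_n\to\rho^*$.

Whenever $\widehat T_n$ is finite,
$$|\widehat T_n|=n\,\frac{|\widehat\rho_n'\operatorname{adj}(\widehat\Sigma_n)\,\widehat\rho_n|}{|\det\widehat\Sigma_n|}.$$
Almost surely, the numerator tends to $|\kappa|$ and the denominator is bounded. This proves part 3. □

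The main theorem is now proved. What follows concerns only the need for the correction.

**Proof of Proposition 5.1.** *Part 1.* Let $\ell=(\ell_0,\dots,\ell_{p+q})'$, and let $c_n$ be the vector with entries $c_{n,h}=n^{-1}\sum\bar Y_t\bar Y_{t+h}$ for $0\le h\le p+q$.

The ratio $\widehat T_n/n$ is a fixed rational function of $S/n$, $J/n$ and the averages (2.1) with $i,j\le p+q$. This function is smooth near the limit of its arguments, because $\Delta_p$, $\Xi$ and $\Sigma^*$ are invertible and $s^2>0$. Since the noise is bounded and $\psi_k$ decays geometrically, each of these averages equals $c_{n,|i-j|}+O(1/n)$. Consequently,
$$\widehat T_n=nf(c_n)+O(1)\quad\text{a.s.},$$
where $f$ is smooth near $\ell$ and $f(\ell)=\kappa/\det\Sigma^*=0$. As $c_n\to\ell$ a.s., we may modify $f$ away from $\ell$ so that it is smooth with compact support.

Since $c_{n+1}-c_n=O(1/n)$, the sequence $nf(c_n)$ has bounded increments. Up to a null set, the event $\{|\widehat T_n|\to\infty\}$ is thus the union of the two events $E_\pm=\{nf(c_n)\to\pm\infty\}$. For fixed $k$, replacing all the $V_t$ with $t\le k$ by zero changes $c_n$ by $O(1/n)$, hence $nf(c_n)$ by $O(1)$. So $E_+$ and $E_-$ are tail events. By Kolmogorov's zero–one law, it suffices to show that neither has probability one.

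We use Bartlett's theorem [5, Propositions 7.3.1 and 7.3.3]: for a linear process with summable coefficients and centered i.i.d. noise having a fourth moment, $\sqrt n(c_n-\ell)$ converges in distribution to a centered Gaussian vector with covariance $\lim n\operatorname{Var}(c_n)$. Taylor's formula then gives
$$nf(c_n)=L_n+O_{\mathbb P}(1),\qquad L_n=\sum\eta_t,\qquad\eta_t=\sum_{h=0}^{p+q}\partial_hf(\ell)\,(\bar Y_t\bar Y_{t+h}-\ell_h).$$
Up to an error geometrically small in $k$, the variable $\eta_k$ is a function of $(V_t)_{t>p+q}$, and these are independent of $\eta_0$. So the covariances $g_k=\mathbb E[\eta_0\eta_k]$ decay geometrically. With $v=\sum_{k\in\mathbb Z}g_k$, we get
$$\mathbb E[L_n^2]=\sum_{|k|<n}(n-|k|)g_k=nv+O(1).$$
If $v=0$, then $nf(c_n)$ is bounded in probability. If $v>0$, then $\sqrt nf(c_n)$ converges in distribution to $\mathcal N(0,v)$, and each sign has limiting probability $1/2$. In both cases, neither $E_+$ nor $E_-$ has probability one.

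*Part 2.* The cubic (5.1) is positive at $-3$ and negative at $-4$. It therefore factors as $(1-\theta z)(1-\rho_1z-\rho_2z^2)$ with
$$\theta\in\big(-\tfrac13,-\tfrac14\big),\qquad\rho_1=\tfrac9{10}-\theta\in\big(1,\tfrac54\big),\qquad\rho_2=\tfrac1{5\theta}\in\big(-\tfrac45,-\tfrac35\big).$$
As $\rho_1^2+4\rho_2<0$, the zeros of $\mathcal B$ are complex conjugates, of squared modulus $-1/\rho_2>1$. Both factors are thus causal.

Neither $\rho^*$ nor $\Sigma^*$ depends on the scale, so take $\ell_0=1$. The Yule–Walker equations $\ell_h=\frac9{10}\ell_{h-1}-\frac3{10}\ell_{h-2}-\frac15\ell_{h-3}$ for $h=1,2,3$ give
$$\ell_1=\tfrac23,\qquad\ell_2=\tfrac16,\qquad\ell_3=-\tfrac14.$$
Hence $W_t=\bar Y_t-\frac23\bar Y_{t-1}$. Its autocovariances at lags $0,1,2$ are $\frac59,\frac5{27},-\frac1{27}$, and $\Upsilon=(\frac59,\frac59)'$. It follows that
$$\rho^*=\frac15\begin{pmatrix}2\\-1\end{pmatrix},\qquad\Sigma^*=\frac19\begin{pmatrix}4&-5\\-5&4\end{pmatrix},\qquad\det\Sigma^*=-\frac19,\qquad\kappa=\frac{16-20+4}{225}=0.$$
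Here $\rho^*\ne0$ and $\Xi$ is invertible. The matrix $\Sigma_\rho^0$ of the null model with the same $\theta$ is invertible by Theorem 4.1. If formula (4.15) of [16] is instead evaluated with the present $\ell_0=1$ and $\sigma^2=\frac25$, its determinant is $1-\frac25(1+\theta^2)>0$. On either reading, the parameters lie outside $\Omega^*$.

*Part 3.* Let $F$ be the companion matrix of the recursion $\mathcal A(L)\mathcal B(L)\bar Y_t=V_t$, and let $e_1$ be the first basis vector. The spectral radius of $F$ is less than $1$, so $\Delta_{p+q}$ is the unique solution of the linear system $\Delta=F\Delta F'+\sigma^2e_1e_1'$. The recursion then gives $\ell_{p+q}$. Thus $\theta^*$, $\Sigma^*$ and $\kappa$ are rational functions of $(\theta,\rho)$, continuous on the causal domain. It suffices to find one point where $\kappa\neq0$.

Fix $\theta$ and take $\rho\ne0$ small. By continuity and Theorem 4.1, $\theta_p^*\neq0$ and $\Sigma^*$ is positive definite. Suppose that $\rho^*=0$. Then $W_1$ is orthogonal to $\bar\Psi_0$ as well as to $\bar\Phi_0$. By (3.1) and $\theta^*_p\neq0$, the entries of these two vectors span the same space as those of $\bar X_0$. The difference $W_1-V_1$ lies in this space and is orthogonal to it, so it vanishes. Since $\Delta_{p+q}$ is invertible, this means that
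$$\mathcal A(z)\mathcal B(z)=1-\theta_1^*z-\dots-\theta_p^*z^p.$$
This is impossible, because the left side has degree greater than $p$. Hence $\rho^*\ne0$ and $\kappa>0$. □
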